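# What regression tests learn about DAGs for count data: a complete graphical criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

Constraint-based algorithms for count data delete an edge when a coefficient in a generalized linear regression is not significant. Many of the regressions they fit are misspecified, so d-separation does not describe their behaviour. We find the graphical criterion that does. When it holds, the population regression coefficient equals the edge coefficient. When it fails, the regression coefficient is biased and non-zero for almost every parameter value.

The result covers two settings. One is ordinary Poisson regression in Poisson Directed Acyclic Graphs (DAGs) with non-positive interactions. The other is regression restricted to a finite window of at least three counts per variable, in canonical-link count DAGs with interactions of any sign. In both, for a fixed number of variables and almost every parameter, we obtain the exact limit of the Or-PPGM algorithm for any ordering, correct or not, and any set of measured variables. We also show that, without a window, positive interactions can make the algorithm inconsistent on an open set of parameters.

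## 1 Introduction

Gene networks are often learned from sequencing counts by running the PC algorithm (Spirtes et al., 2000) with regression tests in place of conditional independence tests. One regresses $X_s$ on a set of variables containing $X_t$, and deletes the edge between $t$ and $s$ if the coefficient of $X_t$ is not significant. This strategy is used by Tsagris et al. (2018) for mixed data, by Nguyen and Chiogna (2021) for undirected graphs, and by Nguyen et al. (2022), whose Or-PPGM algorithm is guided by a topological ordering.

For linear Gaussian DAGs the strategy is well understood. A regression coefficient vanishes for all parameter values exactly under d-separation (Spirtes et al., 2000), and the single-door criterion says when it equals an edge coefficient (Pearl, 2000). Count models are harder, because leaving out a variable generally takes the regression outside the model. The consistency proof of Nguyen et al. (2022) assumes that $X_s$ is Poisson given every subset of its predecessors. This fails whenever the subset omits a parent, since the conditional law is then a non-degenerate Poisson mixture. Those authors observe that their algorithm nevertheless performs well in simulations. They also note that genes may be unmeasured, and they leave misspecified orderings to future research.

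Other methods for Poisson DAGs rely on dispersion or curvature (Park and Raskutti, 2015; Park and Park, 2019; Song et al., 2026), or on optimizing a likelihood (Deng et al., 2026). Polinelli et al. (2024) recognize a causal generalized linear model from its Pearson risk. Results on generic faithfulness (Meek, 1995; Boeken et al., 2024) concern conditional independence itself, and generic partial faithfulness (Bühlmann et al., 2010) concerns linear regression. For misspecified nonlinear regressions, it is known that the log link tolerates omitted independent covariates (Gail et al., 1984), and that zero coefficients are preserved under linearity conditions on the design (Li and Duan, 1989; Kubkowski and Mielniczuk, 2017). We know of no necessary and sufficient graphical condition for a coefficient of a count regression to vanish or to be unbiased.

In this work, we give such a condition. It applies to ordinary Poisson regression when interactions are non-positive, and to regression on a finite window of at least three counts when interactions are unrestricted. It is far more demanding than d-separation, because misspecification travels along paths that conditioning would block. In these settings, for a fixed graph and almost every parameter, it has three consequences.

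1. With all variables measured, a correct ordering and large enough conditioning sets, Or-PPGM is consistent. No assumption on the submodels is needed.
2. With a wrong ordering or unmeasured variables, its limit is an explicit graph, which can be much denser than the one returned by exact independence tests.
3. A vanishing coefficient for a marginally associated covariate certifies that no covariate is a descendant of the response. With a finite window, it also certifies that the response has no omitted parent.

We further prove that Or-PPGM with ordinary Poisson tests can be inconsistent when interactions are positive.

Section 2 introduces the models and Section 3 the tests. Section 4 states the results, Section 5 illustrates them, and Section 6 discusses their limits. The proofs are in the Appendix.

## 2 Background on count DAG models

Let $G=(V,E)$ be a DAG. We write $pa(s)$, $de(s)$ and $nd(s)$ for the parents, descendants and non-descendants of $s$; none of these sets contains $s$. For $B\subseteq V$, the set $An(B)$ consists of $B$ and all its ancestors. Connected components are always taken with edge directions ignored. The *relatives* of $s$ are

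$$rel(s)=\{t\ne s:\ An(t)\cap An(s)\neq\emptyset\}.$$

Each node $v$ carries known weights $a_v(x)$, positive exactly for the integers $0\le x\le N_v$, where $2\le N_v\le\infty$. We require $A_v(\lambda)=\sum_x a_v(x)\lambda^x$ to be finite for all $\lambda$. The model is

$$\mathbb P(X=x)=\prod_{v\in V}\frac{a_v(x_v)\lambda_v^{x_v}}{A_v(\lambda_v)},\qquad \lambda_v=\exp\Big\{\alpha_v+\sum_{k\in pa(v)}\theta_{vk}x_k\Big\}. \tag{1}$$

The Poisson DAG has $a_v(x)=1/x!$. Truncated Poisson nodes and binomial nodes with at least two trials are also covered, and different nodes may belong to different families. After rescaling the weights and shifting the intercepts, we may take $a_v(0)=a_v(1)=1$.

The parameter is $\omega=(\alpha,\theta)$. We put $\mu_v=e^{\alpha_v}$, and $\theta_{st}=0$ when $t\notin pa(s)$. Unlike Nguyen et al. (2022), who set them to zero, we keep intercepts in both the model and the fitted regressions. Some nodes of $V$ may be unmeasured.

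## 3 Regression tests and the Or-PPGM algorithm

Fix cut-offs $2\le R_v\le N_v$, a response $s$, and covariates $K\subseteq V\setminus\{s\}$. Define

$$W=\prod_{v\in K\cup\{s\}}\mathbf 1\{X_v\le R_v\},\qquad D(\eta)=\log\sum_{y\le R_s}a_s(y)e^{\eta y},\qquad \eta_\beta=\beta_0+\sum_{k\in K}\beta_kX_k .$$

Given $n$ independent observations, the estimate $\hat\beta$ minimizes the sample sum of $W\{D(\eta_\beta)-X_s\eta_\beta\}$. Let $J$ be the Hessian of this sum at $\hat\beta$. The Wald statistic for $t\in K$ is

$$Z_{st|K}=\hat\beta_t\big/\sqrt{[J^{-1}]_{tt}} .$$

If $R_v=N_v$ for all $v$, this is the ordinary generalized linear regression. Otherwise, each regression discards the observations in which one of *its own* variables exceeds the cut-off, and fits the truncated family.

Or-PPGM takes as input a totally ordered set $V_0\subseteq V$ of measured nodes, a stopping level $m$ and a threshold $z_n$. The candidate parents of $s$ are initially its predecessors $pre(s)$ in $V_0$. At level $l=0,\dots,m$, a candidate $t$ is deleted if

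$$|Z_{st|S\cup\{t\}}|\le z_n$$

for some set $S$ of $l$ other nodes that were candidates at the start of that level.

## 4 Statistical guarantees

### 4.1 Assumptions

We work under either one of the following assumptions. The graph is fixed, and "almost every" refers to Lebesgue measure on the parameter space $\Omega$.

**Assumption 1 (finite window).** All cut-offs are finite, and $\Omega=\mathbb R^V\times\mathbb R^E$.

**Assumption 2 (ordinary Poisson regression).** All nodes are Poisson, all cut-offs are infinite, and $\Omega=\mathbb R^V\times(-\infty,0]^E$.

Assumption 1 imposes no tail condition, and the counts may have infinite means.

The sign restriction in Assumption 2 is implied by the exponential tail condition of Nguyen et al. (2022, Assumption 3). To see this, let $v$ be the first node in a topological ordering that has a coefficient $\theta_{vk}>0$. The event that $X_k=j$ and all other predecessors of $v$ vanish has probability at least $e^{-O(j\log j)}$. On that event $X_v$ is of order $e^{\theta_{vk}j}$, so its tail is not exponentially bounded.

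Whenever all edge coefficients in (1) are non-positive,

$$\mathbb P(X=x)\le\prod_v a_v(x_v)\mu_v^{x_v}, \tag{2}$$

and the right side remains summable after multiplication by any exponential of a linear function. The population risk $\mathbb E[W\{D(\eta_\beta)-X_s\eta_\beta\}]$ is therefore finite under either assumption.

Up to a constant, this risk is a weighted sum of negative log-probabilities. The terms in which $X_s\in\{0,1\}$ and $X_K$ is zero or a unit vector make it coercive, with positive definite Hessian. Its unique minimizer is characterized by the normal equations

$$\mathbb E[r]=0,\qquad \mathbb E[rX_k]=0\quad(k\in K),\qquad\text{where } r=W\{X_s-D'(\eta_\beta)\}. \tag{3}$$

We write $\beta_{st|K}$ for the coefficient of $X_t$ in this minimizer.

### 4.2 A complete graphical criterion

**Definition.** Let $t\in K$, and let $C$ be the connected component of $t$ in the subgraph induced by $An(K\cup\{s\})\setminus\{s\}$. The set $K$ is *admissible* for $(s,t)$ if at least one of the following holds.

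- **(i)** No node of $C$ is adjacent to $s$.
- **(ii)** $K$ contains no descendant of $s$, and it contains $pa(s)$ under Assumption 1, or $pa(s)\cap C$ under Assumption 2.

**Theorem 1.** *Suppose that Assumption 1 or Assumption 2 holds. Let $t\in K\subseteq V\setminus\{s\}$.*

*(a) If $K$ is admissible for $(s,t)$, then $\beta_{st|K}=\theta_{st}$ for every $\omega\in\Omega$.*

*(b) Otherwise, $\beta_{st|K}\ne\theta_{st}$ and $\beta_{st|K}\neq0$ for almost every $\omega\in\Omega$.*

**Proof.** See Appendices A and B.

Thus, for almost every parameter, $\beta_{st|K}=0$ if and only if $t\notin pa(s)$ and $K$ is admissible. Part (a) is elementary, and its Poisson case is the collapsibility of the log link noted by Gail et al. (1984). The substance is part (b), which says that no other graphical configuration protects a coefficient. In particular, the covariates in $K$ do not block paths when the component $C$ is formed.

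### 4.3 The limit of the Or-PPGM algorithm

Under Assumption 1, let $\Pi(s,t)=pa(s)$. Under Assumption 2, let $\Pi(s,t)$ be the set of parents of $s$ that are connected to $t$ in the subgraph induced by $An(\{s,t\})\setminus\{s\}$.

**Theorem 2.** *Suppose that Assumption 1 or Assumption 2 holds, and that $z_n\to\infty$ with $z_n=o(\sqrt n)$. For almost every $\omega$, the following is true for every measured set $V_0$, every ordering of it and every $m$.*

*With probability tending to one, Or-PPGM keeps the edge $t\to s$, for $t\in pre(s)$, if and only if $t\in rel(s)$ and at least one of the following holds:*

$$t\in pa(s)\cup de(s),\qquad \Pi(s,t)\not\subseteq pre(s),\qquad |\Pi(s,t)|>m .$$

**Corollary 1.** *In the setting of Theorem 2, suppose that all nodes are measured, the ordering is topological, and $m$ is at least the maximal in-degree. Then Or-PPGM returns $G$ with probability tending to one, for almost every $\omega$.*

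The next statement needs no ordering, and it allows unmeasured nodes in (1).

**Corollary 2.** *Under either assumption and for almost every $\omega$, if $\beta_{st|\{t\}}\neq0$ and $\beta_{st|K}=0$, then $K$ contains no descendant of $s$. Under Assumption 1 it also follows that*

$$pa(s)=\{k\in K:\beta_{sk|K}\neq0\},\qquad \beta_{sk|K}=\theta_{sk}\quad(k\in K).$$

*Under Assumption 2, these two conclusions hold with $pa(s)$ and the range of $k$ restricted to the component $C$.*

**Proofs.** See Appendix C.

### 4.4 Ordinary Poisson tests with positive interactions

Corollary 1 becomes false if both the window and the sign restriction are dropped.

**Theorem 3.** *Consider the Poisson DAG $1\to2\to3\to5\leftarrow4$ with $\theta_{21},\theta_{32},\theta_{53}>0$, $\theta_{54}\neq0$ and arbitrary intercepts. Run Or-PPGM with ordinary Poisson regressions, the ordering $1,\dots,5$, any $m\ge1$, and thresholds $z_n=o(\sqrt n)$ that are bounded away from zero. Then*

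$$\limsup_{n\to\infty}\ \mathbb P(\text{the true edge }4\to5\text{ is deleted})>0 .$$

**Proof.** See Appendix D.

## 5 Examples

The following statements concern the large-sample limit, for almost every parameter and large enough $m$. Unless one assumption is named, they hold under either.

*Unmeasured mediators.* Measure every second node of a directed chain, and supply the correct ordering. The measured nodes form a Markov chain, yet Or-PPGM returns the complete DAG.

*A single transposition.* In the chain $1\to\dots\to p$, exchange the last two nodes in the ordering. Exact independence tests give node $p$ the single parent $p-2$. Or-PPGM gives it all of $1,\dots,p-2$.

*Gene-specific overdispersion.* Give each measured node one unmeasured parent that has no other neighbours, and supply the correct ordering. Under Assumption 2, Or-PPGM still recovers the graph on the measured nodes. Under Assumption 1, it joins every pair of relatives. A window therefore gains robustness to heavy tails and loses robustness to omitted independent causes.

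*Orientation without an ordering.* Let $G$ be a fully measured tree with at least three nodes, directed away from its root. Conditional independences orient none of its edges. Under Assumption 1, Corollary 2 identifies the parent of every non-root node that has a non-descendant other than that parent. This leaves the root and, possibly, its only child. The child is then recognized as the parent of another node. Hence the vanishing coefficients determine the whole directed tree.

## 6 Conclusions and remarks

In the two settings studied here, a test on a regression coefficient is generically a test that the edge is absent *and* the covariate set is admissible. With a correct ordering and no unmeasured variables, the parent set supplies an admissible set for every absent edge, which explains why Or-PPGM works. When a parent is missing from the candidates, conditioning may remove no edge into its child.

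The results are asymptotic and hold outside a null set. They give no lower bound on the non-zero coefficients, which may be too small to detect in a given sample.

The requirement of three levels cannot be dropped. In the chain $t\to k\to h\to s$ with $X_k$ binary, the regression on $X_k$ is saturated, so $\beta_{st|\{t,k\}}=0$ although $\{t,k\}$ is not admissible. The criterion for binary networks remains open, as does the one for non-canonical links.

## Appendix

## A An identity principle

As in Meek (1995), we reduce a statement about almost every parameter to the construction of a single example. With positive interactions, sums over unmeasured counts need not converge for complex parameters, so we use analyticity in one intercept at a time.

**Proposition A1.** *Under either assumption, each of the functions $\beta_{st|K}$ and $\beta_{st|K}-\theta_{st}$ is either identically zero on $\Omega$ or non-zero almost everywhere.*

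**Proof.** *Assumption 2.* For complex parameters with $\operatorname{Re}\theta\le0$, expression (1) is bounded in modulus by $\prod_v|\mu_v|^{x_v}e^{|\mu_v|}/x_v!$. The implicit function theorem, applied to (3), shows that $\beta_{st|K}$ is continuous on $\Omega$ and real analytic on its connected interior. The claim follows.

*Assumption 1.* Put $O=K\cup\{s\}$, and list $V\setminus O=\{h_1,\dots,h_N\}$ in topological order. Let $\psi$ collect all parameters except $\mu_{h_1},\dots,\mu_{h_N}$. For $x$ in the window, let $q_i(x,y)\in(0,1]$ be the probability that $X_O=x$ in the network where $X_{h_1},\dots,X_{h_i}$ are replaced by the constants $y=(y_1,\dots,y_i)$. Every parent of $h_i$ lies in $O\cup\{h_1,\dots,h_{i-1}\}$, so

$$q_{i-1}(x,y)=\frac{\sum_z a_{h_i}(z)(c\mu_{h_i})^z\,q_i(x,y,z)}{A_{h_i}(c\mu_{h_i})}, \tag{4}$$

where $c$ is the exponential of a linear function of $\theta$ determined by $(x,y)$.

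Let $\mathcal A_i$ be the class of functions $\Phi(\psi,q^{(1)},\dots,q^{(\ell)})$, where $q^{(1)},\dots,q^{(\ell)}$ are finitely many of the $q_i(x,y)$, and $\Phi$ is real analytic for all real $\psi$ and all positive values of its other arguments. We show by downward induction that every member of $\mathcal A_i$ is identically zero or non-zero almost everywhere.

Members of $\mathcal A_N$ are analytic in $\psi$, so the claim holds for them. Let $f\in\mathcal A_{i-1}$. With the other parameters fixed, (4) is a ratio of entire functions of $\mu_{h_i}$, both positive on $[0,\infty)$. Hence $f$ is analytic in $\mu_{h_i}$ on $[0,\infty)$.

At $\mu_{h_i}=0$, expression (4) equals $q_i(x,y,0)$. Each of its derivatives there is a finite linear combination of the $q_i(x,y,z)$, with coefficients analytic in $\psi$. All Taylor coefficients of $f$ at zero therefore belong to $\mathcal A_i$. If they all vanish identically, so does $f$. Otherwise one of them is non-zero almost everywhere, and by Fubini's theorem so is $f$.

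Finally, the implicit function theorem shows that $\beta_{st|K}$ is an analytic function of the finite positive vector $(q_0(x))_x$. Both functions in the statement thus belong to $\mathcal A_0$. ∎

## B Proof of Theorem 1

Write $Y=X_s$ and $A=An(K\cup\{s\})$.

### B.1 Proof of part (a)

Under (i), $X_C$ is independent of $X_{A\setminus C}$, and $W$ factorizes accordingly. The solution of (3) for the covariates $K\setminus C$, padded with zeros, then solves (3) for $K$. Hence $\beta_{st|K}=0=\theta_{st}$.

Under (ii) and Assumption 1, the regression is correctly specified, by the local Markov property.

Under (ii) and Assumption 2, $s$ has no child in $A$, and

$$\mathbb E[Y\mid X_{A\setminus\{s\}}]=fg,\qquad f=\exp\Big\{\sum_{k\in K\cap C}\theta_{sk}X_k\Big\}.$$

Here $g$ is a function of $X_{A\setminus(C\cup\{s\})}$, which is independent of $X_C$. Let $\eta^*$ be the fitted predictor for the covariates $K\setminus C$ in the network with the edges from $C$ to $s$ deleted. Then $g-e^{\eta^*}$ is orthogonal to $1$ and to $X_k$ for $k\in K\setminus C$. By independence, $f\cdot(g-e^{\eta^*})$ is orthogonal to $1$ and to every $X_k$ with $k\in K$. So $\log f+\eta^*$ solves (3), and $\beta_{st|K}=\theta_{st}$. ∎

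### B.2 Propagating misspecification

For part (b) we build an example, adding one rarely non-zero node at a time.

A *partial network* is a model (1) on a subset $U\ni s$ of $V$, with non-positive edge coefficients. In it we regress $Y$ on $X_{K\cap U}$, and we write $W$, $\eta$ and $r$ for the window indicator, the fitted predictor and the residual. Bound (2) justifies the passages to the limit below.

For $u\in U$ and $\tau\le0$, define two positive linear functionals:

- $\mathbb E^{\rm out}_{u,\tau}f=\mathbb E[e^{\tau X_u}f]$;
- $\mathbb E^{\rm in}_{u,\tau}f$ is the expectation of $f$ when $\alpha_u$ is replaced by $\alpha_u+\tau$.

We say that $\mathrm{Out}(u)$ holds if $\mathbb E^{\rm out}_{u,\tau}r\ne0$ for some $\tau<0$, and we define $\mathrm{In}(u)$ in the same way. The function $r$ is not refitted in these expressions. Four facts will be used.

- **(F1)** $\mathrm{Out}(u)$ holds if and only if $\mathbb E[r;X_u=x]\neq0$ for some $x$. This follows by expanding in powers of $e^\tau$.
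- **(F2)** If $u$ has no parents, the two functionals are proportional. Then $\mathrm{Out}(u)$ and $\mathrm{In}(u)$ are equivalent.
- **(F3)** If $U=\{s\}$, both properties hold at $s$, since $\mathbb E[r;Y=0]<0$.
- **(F4)** The families in (1) have strictly monotone likelihood ratios. Along a directed chain with non-zero coefficients, conditional expectation therefore maps strictly monotone functions to strictly monotone functions.

To *attach* a new node $v$ to $u\in U$ is to add $v$, with intercept $\log\mu$, and one edge with coefficient $\theta<0$. Write $\mathbb E_\tau$ for $\mathbb E^{\rm out}_{u,\tau}$ if the edge is $u\to v$, and for $\mathbb E^{\rm in}_{u,\tau}$ if it is $v\to u$. The attachment is *active* if $\mathbb E_\tau r\neq0$ for some $\tau<0$.

Since $D'$ increases strictly from $0$ to $R_s$, there is a unique $b(\tau)$ with

$$\mathbb E_\tau\big[W\{Y-D'(\eta+b(\tau))\}\big]=0. \tag{5}$$

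Moreover, $b(\tau)=0$ if and only if $\mathbb E_\tau r=0$.

**Lemma B1.** *Fix $\theta<0$. The fitted coefficients of the enlarged network extend analytically to $\mu=0$. As $\mu\to0$, the old coefficients tend to their old values, and, if $v\in K$, the coefficient of $X_v$ tends to $b(\theta)$. The new residual $r'$ satisfies*

$$\mu^{-1}\mathbb E[r';X_v=1]\to\mathbb E_\theta r\qquad\text{if }v\notin K, \tag{6}$$

$$\mu^{-2}\mathbb E[r';X_v=2]\to a_v(2)\,\mathbb E_{2\theta}\big[W\{Y-D'(\eta+2b(\theta))\}\big]\qquad\text{if }v\in K. \tag{7}$$

*In particular, if $v\in K$ and $b(2\theta)\neq2b(\theta)$, then $\mathrm{Out}(v)$ holds for small $\mu$.*

**Proof.** For a function $f$ of the old variables,

$$\mathbb E[f;X_v=x]=a_v(x)\mu^x\,\mathbb E_{x\theta}[\rho_\mu f], \tag{8}$$

where $\rho_\mu=1/A_v(\mu e^{\theta X_u})$ if the edge is $u\to v$, and $\rho_\mu=1/A_v(\mu)$ otherwise.

Insert (8) into the new normal equations. If $v\in K$, divide the equation for $X_v$ by $\mu$. By (2), the resulting system is analytic in the regression coefficients and in $\mu$ near $\mu=0$. At $\mu=0$ it consists of the old normal equations, together with (5) at $\tau=\theta$ if $v\in K$. Its Jacobian there is block triangular and non-singular.

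The implicit function theorem gives an analytic branch of solutions. For small $\mu>0$, this branch is the fit, by uniqueness. Limits (6) and (7) now follow from (8), using $R_v\ge2$. The last claim follows from (F1) and the uniqueness in (5). ∎

**Lemma B2.** *Suppose that the attachment is active.*

*(a) If $v\in K$, then $\theta$ and $\mu$ can be chosen so that the coefficient of $X_v$ is non-zero.*

*(b) If $v\notin K$ or $u\neq s$, they can be chosen so that $\mathrm{Out}(v)$ holds.*

**Proof.** Part (a), and part (b) for $v\notin K$, follow from Lemma B1 on choosing $\theta$ with $\mathbb E_\theta r\neq0$.

Let $v\in K$ and $u\neq s$. As $\tau\to-\infty$, the functional $\mathbb E_\tau$ converges either to $\mathbb E[\,\cdot\,;X_u=0]$ or to expectation in the network with $X_u$ set to zero. Both limits give positive mass to $\{W=1,Y=0\}$ and to $\{W=1,Y=1\}$. The limiting equation (5) therefore has a unique finite root, and $b(\tau)$ converges to it by monotonicity.

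If $b(2\tau)=2b(\tau)$ held for all $\tau<0$, we would get $b(\tau)=2^{-j}b(2^j\tau)\to0$ as $j\to\infty$. The attachment would then not be active. So $b(2\theta)\neq2b(\theta)$ for some $\theta<0$, and Lemma B1 applies. ∎

The next lemma carries the construction through a collider.

**Lemma B3.** *Suppose that $\mathrm{Out}(u)$ holds. Add a chain of new nodes $u\to v\to\dots\to k$ in which $k$ is the only new node in $K$; the case $v=k$ is allowed. The new parameters can be chosen so that $\mathrm{In}(v)$ holds.*

**Proof.** Let $w$ be the parent of $k$ on the chain. By repeated use of Lemma B2(b), we may attach the nodes before $k$ so that $\mathrm{Out}(w)$ holds. Attach $k$ with a coefficient $\theta$ such that $b=b(\theta)\ne0$, and let $\mu=\mu_k\to0$.

For $x=0,1$, let $r_x$ be the new residual $r'$ with $X_k$ set to $x$. It depends only on the variables that were present before $v$. We have

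$$r'=r_0-(r_0-r_1)\mathbf 1\{X_k=1\}+(r'-r_0)\mathbf 1\{X_k\ge2\}.$$

By Lemma B1, $r_0-r_1$ tends to $\Delta=W\{D'(\eta+b)-D'(\eta)\}$, which has the strict sign of $b$ on $\{W=1\}$.

Let $\mathbb E^*$ denote expectation with $X_v$ set to zero. Then $\mathbb E^*r_0=\mathbb Er_0$, and $\mathbb Er'=0$ by (3). The last term in the display contributes $O(\mu^2)$ under both laws. Subtracting the two expectations gives

$$\mu^{-1}\mathbb E^*r'\to
\begin{cases}\mathbb E[\Delta\, e^{\theta X_u}],& v=k,\\[2pt] \mathbb E[\Delta\,\{g(X_v)-g(0)\}],& v\neq k,\end{cases}$$

where $g(x)=\mathbb E[e^{\theta X_w}\mid X_v=x]$. By (F4), $g$ is strictly monotone, so both limits are non-zero.

Fix a small $\mu$ with $\mathbb E^*r'\ne0$. Since $\mathbb E^{\rm in}_{v,\tau}r'\to\mathbb E^*r'$ as $\tau\to-\infty$, property $\mathrm{In}(v)$ holds. ∎

### B.3 Covariates adjacent to the response

Lemma B2(b) excludes covariates attached directly to $s$. We treat children and parents in turn.

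**Lemma B4.** *In the network $s\to v$ with $v\in K$, property $\mathrm{Out}(v)$ holds if the edge coefficient $\theta$ is sufficiently negative.*

**Proof.** For $x=0,1,2$, define $\xi_x$ by $D'(\xi_x)=\mathbb E[Y\mid X_v=x,\,Y\le R_s]$. If $\mathrm{Out}(v)$ fails, (F1) shows that $\xi_x$ is affine in $x$, so $\xi_0=2\xi_1-\xi_2$.

The conditional law of $Y$ has weights $a_s(y)(\mu_se^{\theta x})^y/A_v(\mu_ve^{\theta y})$ for $y\le R_s$. Put $B=A_v(\mu_v)>1$ and let $\theta\to-\infty$. For $x=1,2$, the conditional mean is asymptotic to $B\mu_se^{\theta x}$. Since $D'(\xi)\sim e^\xi$ as $\xi\to-\infty$, we obtain $2\xi_1-\xi_2\to\log(B\mu_s)$.

For $x=0$, the limiting law has weights proportional to $a_s(y)\mu_s^yB^{\min(y,1)}$. Their ratio to $a_s(y)(B\mu_s)^y$ is non-increasing, and it is non-constant because $R_s\ge2$. Hence $\lim\xi_0<\log(B\mu_s)$. The relation $\xi_0=2\xi_1-\xi_2$ therefore fails for all sufficiently negative $\theta$. ∎

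**Lemma B5.** *Consider either a chain $s\to\dots\to k$ whose only node in $K$ is $k$, or, under Assumption 1, an edge $h\to s$ with $h\notin K$. Attach a new node $v\in K$ as a parent of $s$. Each of the following can be achieved by some choice of the parameters: $\mathrm{Out}(v)$ holds; the coefficient of $X_v$ differs from $\theta_{sv}$; the coefficient of $X_v$ is non-zero.*

**Proof.** Before attaching $v$, put

$$\varphi(\tau)=\mathbb E^{\rm in}_{s,\tau}\big[W\{Y-D'(\eta+\tau)\}\big].$$

We first show that it suffices to arrange $\varphi(\tau)\neq0$ for some $\tau<0$, which means $b(\tau)\neq\tau$. For each real $d$, as $\tau\to-\infty$,

$$e^{-\tau}\,\mathbb E^{\rm in}_{s,\tau}\big[W\{Y-D'(\eta+\tau+d)\}\big]\to c_1-c_2e^d$$

with constants $c_1,c_2>0$. So $b(\tau)-\tau$ has a finite limit. If it is not identically zero, the doubling argument in Lemma B2 gives a $\theta$ with $b(2\theta)\neq2b(\theta)$. Also $b(\theta)\ne\theta$ for some $\theta$, and $b(\theta)\neq0$ for very negative $\theta$. Lemma B1 then yields the three conclusions.

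It remains to arrange that $\varphi$ is not identically zero.

*The edge $h\to s$.* Consider first the limit $\theta_{sh}=-\infty$, in which $Y=0$ unless $X_h=0$. With $\pi=\mathbb P(X_h=0)<1$, we have $\mathbb E[Y\mid Y\le R_s]\le\pi R_s$ for every value of $\alpha_s$. On the other hand, $D'(\eta+\tau)\to R_s$ as $\tau\to\infty$. The function $\varphi$ extends analytically to all real $\tau$ and is negative for large $\tau$, so it is non-zero at some $\tau<0$. By continuity, this remains true for finite, sufficiently negative $\theta_{sh}$.

*The chain, under Assumption 2.* By (F3) and Lemma B2, we can make the fitted coefficient $\beta_k$ non-zero. Then

$$\varphi(\tau)=e^\tau\big\{\mu_s-e^{\beta_0}\,\mathbb E^{\rm in}_{s,\tau}e^{\beta_kX_k}\big\},$$

and the expression in braces is strictly monotone in $\tau$ by (F4).

*The chain, under Assumption 1.* Fix any negative coefficients on the chain, and let $\mu=\mu_k\to0$. Let $w$ be the parent of $k$, and put $g(y)=\mathbb E[e^{\theta_{kw}X_w}\mid Y=y]$. This function is strictly monotone by (F4). Write $R=R_s$ and $M(\lambda)=D'(\log\lambda)$. Let $\langle\cdot\rangle_\lambda$ denote expectation under the law with weights $a_s(y)\lambda^y$, $y\le R$.

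By Lemma B1, the fitted coefficients are $\beta_0=\alpha_s+\kappa\mu+O(\mu^2)$ and $\beta_k=\gamma+O(\mu)$ for some constants $\kappa$ and $\gamma$, with

$$M(\mu_se^\gamma)=\langle Yg(Y)\rangle_{\mu_s}\big/\langle g(Y)\rangle_{\mu_s}.$$

By likelihood ratio ordering, $e^\gamma$ lies between the smallest and the largest of the $R$ ratios $g(y+1)/g(y)$, $0\le y<R$. These ratios are all below one or all above one, and $R\ge2$. Therefore

$$\gamma\neq0,\qquad e^\gamma\neq g(R)/g(0). \tag{9}$$

With $\lambda=\mu_se^\tau$, expansion in $\mu$ shows that $\varphi(\tau)$ equals a positive factor, independent of $\mu$, times

$$\mu\Big[\langle g\rangle_\lambda\{M(\lambda)-M(\lambda e^\gamma)\}-\kappa\lambda M'(\lambda)\Big]+O(\mu^2).$$

The bracket is a rational function of $\lambda$. If it vanished on $(0,\mu_s)$, it would vanish for all $\lambda>0$. Now $M(\lambda)\sim\lambda$ at zero, and $R-M(\lambda)\sim c/\lambda$ at infinity for some $c>0$. These two limits would give

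$$g(0)(1-e^\gamma)=\kappa=g(R)(e^{-\gamma}-1),$$

contradicting (9). Hence $\varphi(\tau)\neq0$ for some $\tau<0$ and all small $\mu$. ∎

### B.4 Proof of part (b)

Suppose that $K$ is not admissible. Then $C$ contains a neighbour of $s$, and exactly one of the following cases occurs.

1. $C$ contains a parent $h\notin K$ of $s$.
2. $C$ contains no such parent, but it contains a child of $s$.
3. All neighbours of $s$ in $C$ are parents that belong to $K$.

In Case 3, the failure of (ii) provides one of the two structures in Lemma B5. That structure is disjoint from $C$, since otherwise $C$ would contain a child of $s$ or a parent outside $K$.

*Choosing a path.* Every node of $C\setminus K$ has a child in $C\cup\{s\}$. Select one such outgoing edge for each of these nodes, and in Case 1 select $h\to s$ for $h$. The selected edges form a forest: each node has at most one outgoing selected edge, so any cycle would be directed.

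Extend this forest to a spanning tree of $C\cup\{s\}$. In Case 1, add only edges within $C$. In Case 2, add edges within $C$ and one edge from $s$ to a child. In Case 3, add edges within $C$ and one edge from a parent to $s$.

Let $s=v_0,v_1,\dots,v_l=t$ be the path in this tree. Then $v_1$ is a parent outside $K$ in Case 1, a child in Case 2, and a parent in $K$ in Case 3.

From each collider $v_i$ of the path, follow selected edges until $K\cup\{s\}$ is reached. This gives a directed *branch*, which is trivial if $v_i\in K$. Both path edges at $v_i$ point into it, so a non-trivial branch leaves the path at once. Since we are in a tree, it meets neither the rest of the path nor another branch. In particular, it ends in $K$.

*Choosing the parameters.* Start with $U=\{s\}$ in Cases 1 and 2, where the attachment of $v_1$ is active by (F3). In Case 3, start with the structure of Lemma B5. If $l=1$ in Case 3, that lemma already gives the required examples. Otherwise, for $i=1,\dots,l-1$, we add $v_i$ so that the attachment of $v_{i+1}$ is active.

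- If $v_i$ is a collider, add it together with its branch by Lemma B3. This gives $\mathrm{In}(v_i)$.
- If $v_i$ is not a collider, obtain $\mathrm{Out}(v_i)$ from Lemma B2(b), or from Lemma B4 or B5 when $i=1$ and $v_1\in K$. This suffices if the next edge leaves $v_i$. If the next edge enters $v_i$, then $v_i$ was attached as a parent and has no parents so far, so (F2) gives $\mathrm{In}(v_i)$.

Finally, attach $t$ by Lemma B2(a). The coefficient of $X_t$ is then non-zero, while the network contains no edge $t\to s$.

Set all unused edge coefficients of $G$ to zero. The unused nodes are isolated, so by the first argument of Section B.1 they do not change the fitted coefficients. We have thus found points of $\Omega$ at which $\beta_{st|K}\neq0$ and at which $\beta_{st|K}\neq\theta_{st}$. Proposition A1 completes the proof. ∎

## C Proofs of Theorem 2 and its corollaries

Discard the finitely many null sets in Theorem 1(b), and the parameters at which an edge coefficient is zero. For the remaining $\omega$,

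$$\beta_{st|K}=0\iff t\notin pa(s)\ \text{ and }\ K\text{ is admissible for }(s,t). \tag{10}$$

We use the standard argument for misspecified likelihoods (White, 1982). The empirical risk is convex. Its gradient at the population minimizer is an average of centred independent vectors with finite variance. Near that point, its Hessian converges uniformly to a positive definite limit. The moments required for this are finite because of the window or because of (2).

Hence $\hat\beta$ exists with probability tending to one, and it is $\sqrt n$-consistent for the population minimizer. It follows that $Z_{st|K}=O_P(1)$ if $\beta_{st|K}=0$, and that $|Z_{st|K}|/\sqrt n$ converges in probability to a positive constant otherwise. With probability tending to one, all tests therefore accept exactly in the cases given by (10). We work on this event.

If $t\notin rel(s)$, condition (i) holds for $K=\{t\}$, and $t$ is deleted at level zero.

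Let $t\in rel(s)$. Then $t$ is connected to $s$ within $An(\{s,t\})$, so (i) fails for every $K$. If $t$ is deleted using $K$, then $t\notin pa(s)$ and (ii) holds. Enlarging the covariate set can only enlarge $C$. Therefore $t\notin de(s)$ and

$$\Pi(s,t)\subseteq K\setminus\{t\}\subseteq pre(s),\qquad|\Pi(s,t)|\le m .$$

Conversely, suppose that $t\notin pa(s)\cup de(s)$, $\Pi(s,t)\subseteq pre(s)$ and $|\Pi(s,t)|\le m$. The set $K=\Pi(s,t)\cup\{t\}$ satisfies (ii), because $An(K\cup\{s\})=An(\{s,t\})$. Parents are never deleted, so $t$ is deleted at level $|\Pi(s,t)|$ at the latest. This proves Theorem 2, and Corollary 1 is a special case.

For Corollary 2, the condition $\beta_{st|\{t\}}\neq0$ implies $t\in rel(s)$, so (i) fails. By (10), condition (ii) holds. Now apply Theorem 1(a) to each $k\in K$ under Assumption 1, and to each $k\in K\cap C$ under Assumption 2. ∎

## D Proof of Theorem 3

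The proof uses ties at the maximum of a Poisson sample, a phenomenon related to the clustering of discrete maxima (Anderson, 1970). Write $Y=X_5$. Let $j\to\infty$ and take $n=\lceil1/\mathbb P(X_1=j)\rceil$. Then $\log n=O(j\log j)$, and $j\le n$ for large $j$.

*One response dominates.* With probability tending to $e^{-1}/6$, exactly three observations have $X_1=j$ and none has a larger value. Condition on this event. Put $\lambda=\exp(\alpha_2+\theta_{21}j)$, so that $\log n=o(\lambda^{1/4})$.

At the three tied observations, $X_2$ is Poisson with mean $\lambda$. At all others its mean is at most $e^{-\theta_{21}}\lambda$. Apply the central limit theorem to the former, and Chernoff and union bounds to the latter. With probability tending to one, the largest value $g$ of $X_2$ occurs at a tied observation, satisfies $g\ge\lambda/2$, and exceeds all other values by at least $\lambda^{1/4}$. Label this observation $1$.

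Put $H=\exp(\alpha_3+\theta_{32}g)$, so that $n=o(H)$. Observation $1$ has $X_3\ge H/2$ with probability tending to one. The sum of the other values of $X_3$ has conditional mean at most $nH\exp(-\theta_{32}\lambda^{1/4})=o(H)$. Also, $|X_{i4}-1|\le n$ for all $i$ with probability tending to one.

Write $S=1+\sum_{i\neq1}Y_i$. It follows that, for some $c>0$,

$$\mathbb P(\log Y_1\ge cH)\to1,\qquad\log(nS)=o_P(H). \tag{11}$$

The variable $X_4$ is independent of $(X_1,X_2,X_3)$. With a fixed positive probability, it equals $1$ at observation $1$ and takes the values $0$ and $2$ at the other two tied observations.

Finally, with probability tending to one, each of the patterns $(X_1,X_4)=(0,0),(1,0),(0,1)$ occurs together with $Y\ge1$ at least $c'n$ times, for some $c'>0$. This ensures that the two fits below exist. We work on the intersection of all these events, whose probability is bounded away from zero.

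*The likelihood equations.* In the regressions on $X_1$ and on $(X_1,X_4)$, the fitted means $\hat y_i$ satisfy

$$\sum_i\hat y_i=\sum_iY_i,\qquad\sum_i\hat y_i(j-X_{i1})=\sum_iY_i(j-X_{i1})=:S'\in[c'n,\ nS].$$

So the fitted means outside the tied observations sum to at most $nS$. By (11), those at the tied observations sum to at least $Y_1/2$.

*Node 1 survives level zero.* In the regression on $X_1$, compare a tied observation with one at which $X_1=0$. The slope is at least $j^{-1}\log\{Y_1/(6nS)\}$, which exceeds $1$ by (11). Put $\delta=S'/\sum_iY_i$, so that $\delta\le1/2$. Then

$$Z_{51|\{1\}}^2\ \ge\ \sum_i\hat y_i(j-X_{i1}-\delta)^2\ \ge\ S'/4\ \ge\ c'n/4\ >\ z_n^2$$

for large $j$. The conditioning set $\{1\}$ is therefore available at level one.

*Node 4 is deleted.* In the regression on $(X_1,X_4)$, the three tied fitted means have the form $ae^{-\hat\beta_4}$, $a$ and $ae^{\hat\beta_4}$. The equation $\sum_i(\hat y_i-Y_i)(X_{i4}-1)=0$ does not involve $Y_1$. It gives

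$$a\,|e^{\hat\beta_4}-e^{-\hat\beta_4}|\le2n^2S .$$

Dividing by $a(e^{-\hat\beta_4}+1+e^{\hat\beta_4})\ge Y_1/2$ and using (11), we obtain $\hat\beta_4=O(n^2S/Y_1)$.

The quantity $1/[J^{-1}]_{44}$ is the weighted residual sum of squares of $X_4$ on $1$ and $X_1$. It is thus at most $\sum_i\hat y_i(X_{i4}-1)^2\le2n^2Y_1$. Consequently

$$Z_{54|\{1,4\}}^2=O(n^6S^2/Y_1),$$

which tends to zero in probability by (11). If the edge $4\to5$ has not been deleted at level zero, it is deleted at level one. ∎
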